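# Parameterized Differential Dynamic Programming with Backtracking: When It Avoids Saddle Points and When It Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized Differential Dynamic Programming (PDDP) optimizes the controls and time-invariant parameters of a dynamical system together. Its convergence theorem gives only first-order stationarity, so the limit may be a saddle point. This paper proves a second-order guarantee for PDDP with ordinary backtracking, restarted at every iteration. The result assumes analytic dynamics, $C^3$ costs, a compact sublevel set on which the backward pass is positive definite, and a backtracking factor $\rho$ and Armijo constant $\kappa$ with $\rho(1-\kappa)\ge 3/4$. If there are at most countably many strict saddles, then for all but countably many first trial steps and almost every initialization, every accumulation point is second-order stationary. If all stationary points are nondegenerate, the iterates converge to a strict local minimizer. The countability condition cannot be dropped: on a problem with polynomial dynamics, backtracking steers an open set of initializations into a strict saddle, for an open set of line search constants.

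## I. Introduction

Differential Dynamic Programming (DDP) [2] is a standard tool for trajectory optimization because the work per iteration is linear in the horizon. Oshin, Houghton, Acheson, Gregory and Theodorou [1] extended it to time-invariant parameters, such as masses or switching times, and named the result PDDP. Their Theorem 1 states convergence to a stationary point from any initialization. Their stated goal is convergence to a minimum, but the theorem does not separate minima from saddles. The backward pass does not do so either, since it omits the curvature of the dynamics and can be positive definite at a saddle.

Other global analyses of DDP are also of first order, from the classical work [3, 4] to the recent constrained result of Xu and Shames [5]. Roulet et al. [6] prove convergence to global minima, under surjectivity and gradient dominance conditions that exclude saddles altogether.

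In general optimization, gradient descent avoids strict saddles from almost every initialization when its steps are small and prescribed in advance [7, 8]. The closest earlier result is due to Muşat and Boumal [9], who prove avoidance for a modified Armijo search with a generic initial step. Their search starts from the previously accepted step, so the step size becomes constant along a convergent run. The search in PDDP restarts at every iteration and may switch between steps forever. There are then uncountably many possible step sequences, and a null set of bad initializations for each sequence is not enough.

The contributions of this work are:

1. A second-order convergence theorem for PDDP with restarted backtracking, under the assumptions listed in the abstract (Theorem 1). No noise or negative-curvature step is used.
2. A description of the line search near a nonresonant limit when $\rho(1-\kappa)\ge3/4$. Eventually it uses one step size, or two adjacent ones in the pattern of an irrational rotation (Proposition 1).
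3. A problem on which backtracking stabilizes a strict saddle for an open set of line search constants (Theorem 2).
4. Consequences for problems with a parameter prior and for gradient descent. To the author's knowledge, the positive result is new even for gradient descent with standard Armijo backtracking.

Section II presents the algorithm and its analysis. Section III gives applications, Section IV gives the counterexample, and Section V concludes. The longer proofs are in the Appendix.

## II. Parameterized Differential Dynamic Programming

### A. Problem Formulation

Let $\mathbf x_{t+1}=\mathbf F_t(\mathbf x_t,\mathbf u_t;\boldsymbol\theta)$ with $\mathbf x_1$ fixed. The decision variable is $z=(\mathbf u_1,\dots,\mathbf u_T,\boldsymbol\theta)\in\mathbb R^d$, and the cost is

$$\mathcal J(z)=\sum_{t=1}^T\mathcal L_t(\mathbf x_t,\mathbf u_t;\boldsymbol\theta)+\phi(\mathbf x_{T+1};\boldsymbol\theta).$$

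A stationary point is *second-order stationary* if $\nabla^2\mathcal J\succeq0$ there, and a *strict saddle* otherwise. It is *nondegenerate* if $\nabla^2\mathcal J$ is invertible there. "Null" and "almost every" refer to Lebesgue measure.

### B. Algorithm Derivation

The iteration is the simultaneous update of [1]. Superscripts denote derivatives along the nominal trajectory $(\bar{\mathbf x}_t,\bar{\mathbf u}_t,\bar{\boldsymbol\theta})$. The backward pass starts from the derivatives of $V_{T+1}=\phi$ and computes

$$Q^x_t=\mathcal L^x_t+(\mathbf F^x_t)^\top V^x_{t+1},\qquad Q^u_t=\mathcal L^u_t+(\mathbf F^u_t)^\top V^x_{t+1},$$

$$Q^\theta_t=\mathcal L^\theta_t+V^\theta_{t+1}+(\mathbf F^\theta_t)^\top V^x_{t+1}.$$

The second-order blocks of $Q_t$ are those of $\mathcal L_t$ plus those of the quadratic model $V_{t+1}$ composed with the linearized dynamics. The second-order blocks of $V_t$ are the Schur complement that eliminates $\mathbf u_t$. Fixed regularizing multiples of the identity, or the second derivatives of the dynamics, may be included. The gains and gradients are

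$$[\mathbf k_t\ \ \mathbf K_t\ \ \mathbf M_t]=-(Q^{uu}_t)^{-1}[Q^u_t\ \ Q^{ux}_t\ \ Q^{u\theta}_t],\qquad \mathbf m=-(V_1^{\theta\theta})^{-1}V^\theta_1,$$

$$V^x_t=Q^x_t+\mathbf K_t^\top Q^u_t,\qquad V^\theta_t=Q^\theta_t+\mathbf M_t^\top Q^u_t.\tag{1}$$

For a step size $\epsilon$, the forward pass simulates the nonlinear dynamics with

$$\boldsymbol\theta=\bar{\boldsymbol\theta}+\epsilon\mathbf m,\qquad \mathbf u_t=\bar{\mathbf u}_t+\epsilon\mathbf k_t+\mathbf K_t(\mathbf x_t-\bar{\mathbf x}_t)+\epsilon\mathbf M_t\mathbf m.$$

Denote the result by $G_\epsilon(z)$, and put $\Delta(z)=-\sum_t(Q^u_t)^\top\mathbf k_t-(V^\theta_1)^\top\mathbf m$.

Fix $\epsilon_0\in(0,1]$ and $\rho,\kappa\in(0,1)$. Every iteration tries $\epsilon_i=\epsilon_0\rho^i$ for $i=0,1,\dots$ and accepts the first step with

$$\mathcal J(G_\epsilon(z_k))-\mathcal J(z_k)+\kappa\epsilon\Delta(z_k)\le0.\tag{2}$$

The accepted step is written $\epsilon^{(k)}$, and $z_{k+1}=G_{\epsilon^{(k)}}(z_k)$. In [1], $\epsilon_0=1$, $\kappa$ is small, and $\rho$ is unspecified.

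### C. Convergence Analysis

The following assumptions are used.

- **(A1)** The maps $\mathbf F_t$ are real analytic, and $\mathcal L_t,\phi$ are $C^3$.
- **(A2)** The set $S=\{\mathcal J\le\mathcal J_0\}$ is compact, the matrices $Q^{uu}_t$ and $V_1^{\theta\theta}$ are positive definite at every point of $S$, and $z_0\in S$.
- **(A3)** $\rho(1-\kappa)\ge3/4$.

The first two lemmas identify PDDP as a variable-metric gradient method along curved paths and recover the first-order theory.

**Lemma 1.** *Under (A1) and (A2), $G_\epsilon$ is $C^1$ near $S$. There is a continuous, symmetric, positive definite matrix $P(z)$ such that $\Delta=\nabla\mathcal J^\top P\nabla\mathcal J$ and, uniformly for $z\in S$ and $\epsilon\in[0,1]$,*

$$G_\epsilon(z)=z-\epsilon P(z)\nabla\mathcal J(z)+O(\epsilon^2\|\nabla\mathcal J(z)\|^2).\tag{3}$$

*Proof.* See Appendix A.

**Lemma 2.** *Under (A1) and (A2), only finitely many step sizes are ever accepted, and there are $c,C>0$ with*

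$$\mathcal J(z_{k+1})\le\mathcal J(z_k)-c\|\nabla\mathcal J(z_k)\|^2,\qquad\|z_{k+1}-z_k\|\le C\|\nabla\mathcal J(z_k)\|.\tag{4}$$

*The accumulation points of $(z_k)$ form a connected set of stationary points. If $\mathcal J$ is analytic, then $(z_k)$ converges.*

*Proof.* See Appendix B.

Let $z^*\in S$ be stationary, and put

$$A=P(z^*)^{1/2}\,\nabla^2\mathcal J(z^*)\,P(z^*)^{1/2}.$$

By (3), $DG_\epsilon(z^*)=I-\epsilon P(z^*)\nabla^2\mathcal J(z^*)$, which becomes $I-\epsilon A$ after a change of basis independent of $\epsilon$. The point $z^*$ is a strict saddle exactly when $A$ has a negative eigenvalue.

Call $z^*$ **resonant** if, for some $i\ge0$, one of the following holds.

- **(R1)** $\epsilon_i\lambda\in\{1,\,2(1-\kappa)\}$ for an eigenvalue $\lambda$ of $A$.
- **(R2)** For some nonnegative integers $n,n'$, not both zero, the product $|1-\epsilon_i\lambda|^n|1-\epsilon_{i+1}\lambda|^{n'}$ takes the same value at two distinct nonnegative eigenvalues of $A$.

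For fixed $\rho$ and $\kappa$, a given point is resonant for only countably many $\epsilon_0$. Indeed, each instance of (R2), once squared, is a polynomial equation in $\epsilon_0$ with nonzero leading coefficient.

The main step is to bound the number of ways the line search can behave. A *word* is a finite sequence of step sizes. Let $\mathcal W_B$ be the set of words of length $B$ that occur infinitely often as consecutive accepted steps of a given run.

**Proposition 1.** *Assume (A1)–(A3), and let $z_k$ converge to a nonresonant point. Then eventually $\epsilon^{(k)}\in\{\epsilon_i,\epsilon_{i+1}\}$ for some fixed $i$. Moreover, $|\mathcal W_B|\le6B^2$, and there is $f\in[0,1]$ such that every word in $\mathcal W_B$ contains $fB+O(1)$ copies of $\epsilon_i$, uniformly in $B$.*

*Proof.* See Appendix C.

*Remark 1.* The proof follows the distribution of the gradient over the spectrum of $A$, a device introduced by Akaike [10] for exact line search on quadratics. When two steps persist, their order codes an irrational rotation, as in the Sturmian sequences of [11].

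Polynomially many words cannot compensate for exponential repulsion from a saddle.

**Proposition 2.** *Under (A1)–(A3), there is a null set that contains an iterate of every run converging to a nonresonant strict saddle.*

*Proof.* See Appendix D.

It remains to pull this set back to the initialization. The use of analyticity in the step size for this purpose follows [9].

**Lemma 3.** *Under (A1) and (A2), for all but countably many $\epsilon\in(0,1]$, the set $S\cap G_\epsilon^{-1}(N)$ is null whenever $N$ is null.*

*Proof.* See Appendix E.

**Theorem 1.** *Assume (A1)–(A3). There is a countable set $\mathcal E$ such that, for every $\epsilon_0\in(0,1]\setminus\mathcal E$ and almost every $z_0\in S$, the following statements hold.*

1. *PDDP does not converge to a nonresonant strict saddle.*
2. *If $S$ contains at most countably many strict saddles, every accumulation point is second-order stationary. If in addition the costs are analytic, the iterates converge to one such point.*
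3. *If all stationary points in $S$ are nondegenerate, the iterates converge at a geometric rate to a strict local minimizer.*

*Proof.* See Appendix F.

*Remark 2.* Part 2 permits degenerate saddles and continua of minimizers, such as those caused by unidentifiable parameters. "Almost every" cannot become "every", since a run started at a saddle stays there.

### D. Algorithm Design

Theorem 1 calls for two choices, neither of which depends on the problem. First, take constants satisfying (A3), for example $\rho=0.8$ and $\kappa\le1/16$. Second, draw $\epsilon_0$ once from a continuous distribution, for example uniformly from $[0.9,1]$. Then $\epsilon_0\notin\mathcal E$ with probability one.

The backward pass, forward pass and acceptance test stay as in Section II-B. To reach a given small step, $\rho=0.8$ takes about three times as many forward passes as halving does.

## III. Applications

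### A. Problems with a Parameter Prior

With a Gaussian prior on the parameters and a quadratic control penalty, the conditions on stationary points hold generically. Consider

$$\mathcal L_t=\ell_t(\mathbf x_t,\mathbf u_t;\boldsymbol\theta)+\tfrac12\|\mathbf u_t-\hat{\mathbf u}_t\|^2_{\mathbf R},\qquad\phi=\ell_{T+1}(\mathbf x_{T+1};\boldsymbol\theta)+\tfrac12\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2_{\Sigma^{-1}},$$

where $\mathbf R,\Sigma\succ0$. As in [1], omit the second derivatives of the dynamics from the backward pass.

**Corollary 1.** *Assume (A3) and analytic dynamics. Let the $\ell_t$ be jointly convex and $C^3$, with their sum bounded below over all trajectories. For almost every $\hat z=(\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_T,\hat{\boldsymbol\theta})$, all but countably many $\epsilon_0$, and almost every $z_0\in\mathbb R^d$, PDDP converges to a strict local minimizer.*

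*Proof.* The cost is coercive. Its quadratic model under the linearized dynamics is positive definite in $z$, so the elimination pivots $Q^{uu}_t$ and $V_1^{\theta\theta}$ are positive definite. Thus (A2) holds at every level.

Write $\nabla\mathcal J(z)=h(z)-D\hat z$, where $h$ is independent of $\hat z$ and $D=\operatorname{diag}(\mathbf R,\dots,\mathbf R,\Sigma^{-1})$. By Sard's theorem, $D\hat z$ is a regular value of $h$ for almost every $\hat z$. All stationary points are then nondegenerate. Apply Theorem 1 with $\mathcal J_0=1,2,\dots$. ∎

### B. Gradient Descent

**Corollary 2.** *Let $\mathcal J$ be any $C^2$ function with a compact sublevel set $S$, and assume (A3). The conclusions of Theorem 1 hold for gradient descent with standard Armijo backtracking.*

*Proof.* Appendices B–F use only that $\mathcal J$ is $C^2$, the conclusions of Lemma 1, and analyticity of $\epsilon\mapsto\det DG_\epsilon(z)$. These hold for $G_\epsilon(z)=z-\epsilon\nabla\mathcal J(z)$ with $P=I$. ∎

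## IV. A Saddle Stabilized by Backtracking

Along a curve of saddles, the spectrum of $A$ may vary. Changing $\epsilon_0$ then only moves the resonant point along the curve, and the line search can steer the iterates to it.

**Theorem 2.** *Let $\rho(1-\kappa)\ge0.99$. There is a problem with one control, three parameters, polynomial dynamics and smooth convex $\mathcal L_1,\phi$, satisfying (A1) and (A2) at every level, with the following property. For all line search constants sufficiently close to $(1,\rho,\kappa)$, PDDP converges to a strict saddle from a nonempty open set of initializations.*

*Proof.* See Appendix G.

Hence neither the word "nonresonant" in part 1 of Theorem 1 nor the countability condition in part 2 can be removed. At the resonance, the leading term of the test (2) vanishes and the next term measures the unstable coordinate. Acceptance and rejection then act as a relay controller, as in sliding mode control [12].

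## V. Conclusions and Future Work

Under (A1)–(A3), with a generic first trial step and at most countably many strict saddles, the stationarity guarantee of [1] improves to second-order stationarity from almost every initialization. Without a condition on the saddles, this improvement is false.

The analysis does not cover step halving, because $\rho=1/2$ violates (A3). That assumption enters only through Proposition 1, and whether Theorem 1 needs it is left open. Adaptive regularization, bound constraints and the alternating update of [1] are also not treated.

## Appendix

### A. Proof of Lemma 1

The gains are $C^1$ functions of $z$ near $S$, so $G_\epsilon$ is $C^1$ there. Freeze the gains at $z$. For $v=(v_1,\dots,v_T,\vartheta)$, let $\Gamma_z(v)$ be the result of simulating

$$\boldsymbol\theta=\bar{\boldsymbol\theta}+\vartheta,\qquad\mathbf u_t=\bar{\mathbf u}_t+v_t+\mathbf K_t(\mathbf x_t-\bar{\mathbf x}_t)+\mathbf M_t\vartheta.$$

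Then $\Gamma_z(0)=z$. With the parameters ordered first, $C_z=D\Gamma_z(0)$ is block triangular with identity diagonal, and is therefore invertible.

The recursion (1) is the chain rule for the cost-to-go of this closed loop. Hence

$$C_z^\top\nabla\mathcal J(z)=(Q_1^u,\dots,Q_T^u,V_1^\theta).$$

With $H_z=\operatorname{diag}(Q_1^{uu},\dots,Q_T^{uu},V_1^{\theta\theta})$, it follows that

$$G_\epsilon(z)=\Gamma_z\big(-\epsilon H_z^{-1}C_z^\top\nabla\mathcal J(z)\big).$$

Put $P=C_zH_z^{-1}C_z^\top$. The formula for $\Delta$ follows, and Taylor's theorem with compactness gives (3). ∎

### B. Proof of Lemma 2

By Lemma 1, the left side of (2) is $-(1-\kappa)\epsilon\Delta+O(\epsilon^2\Delta)$, uniformly on $S$. All sufficiently small steps therefore pass the test, so the accepted steps are bounded below. This gives (4), and the iterates stay in $S$.

Summing (4) shows that $\nabla\mathcal J(z_k)\to0$ and $z_{k+1}-z_k\to0$. A bounded sequence with vanishing increments has a connected accumulation set.

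By [13, Theorem 3.2], a bounded sequence converges if $\mathcal J$ is analytic, if

$$\mathcal J(z_k)-\mathcal J(z_{k+1})\ge c'\|\nabla\mathcal J(z_k)\|\,\|z_{k+1}-z_k\|$$

for some $c'>0$, and if equal consecutive costs imply equal consecutive iterates. Both descent conditions follow from (4). ∎

### C. Proof of Proposition 1

The statement is immediate if the steps are eventually constant, so suppose they are not. In particular, no gradient $\nabla\mathcal J(z_k)$ vanishes. Throughout, $k$ is sufficiently large.

Let $z^*$ be the limit, and put

$$\gamma=2(1-\kappa),\qquad s_k=1/\epsilon^{(k)},\qquad g_k=P(z^*)^{1/2}\nabla\mathcal J(z_k).$$

By (A3), $3/2\le\rho\gamma<\gamma<2$. Call the numbers $1/\epsilon_i$ *grid values*, and let $s_{\min}=1/\epsilon_0$. A grid value is *recurrent* if $s_k$ takes it infinitely often. There are finitely many recurrent values, and eventually only these occur.

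Let $\Pi_\lambda$ be the spectral projections of $A$, with $\Pi_0=0$ if $A$ is invertible. Define

$$p_k(\lambda)=\|\Pi_\lambda g_k\|^2/\|g_k\|^2,\qquad R_k=\sum_\lambda\lambda\,p_k(\lambda).$$

By (3) and Taylor's theorem, $g_{k+1}=(I-A/s_k)g_k+o(\|g_k\|)$. The left side of (2) at a trial step $\epsilon$ equals $\frac12\epsilon\|g_k\|^2(\epsilon R_k-\gamma+o(1))$. Since (R1) fails, no grid value is an eigenvalue. Therefore

$$p_{k+1}(\lambda)=\frac{(\lambda-s_k)^2p_k(\lambda)}{\sum_{\lambda'}(\lambda'-s_k)^2p_k(\lambda')}+o(1).\tag{5}$$

Acceptance of $\epsilon^{(k)}$ and rejection of the preceding trial give

$$R_k\le\gamma s_k+o(1),\qquad R_k\ge\rho\gamma s_k-o(1)\ \text{ if }s_k\ne s_{\min}.\tag{6}$$

Call $\lambda$ *active* if $\limsup_k p_k(\lambda)>0$. Say that $\lambda$ *beats* $\lambda'$ at $s$ if $|\lambda-s|>|\lambda'-s|$.

**Step 1: active eigenvalues are nonnegative.** Put $E(g)=\sum_{\lambda\ne0}\|\Pi_\lambda g\|^2/\lambda$. The first inequality in (6) gives

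$$E(g_{k+1})-E(g_k)\le2\epsilon^{(k)}\big(\|\Pi_0g_k\|^2-\kappa\|g_k\|^2\big)+o(\|g_k\|^2).\tag{7}$$

Let $N(g)=-E(g)-K\|\Pi_0g\|^2$, with $K$ so large that $N(g)\ge0$ implies $\|\Pi_0g\|^2\le\frac\kappa2\|g\|^2$. Note that $\Pi_0g_{k+1}=\Pi_0g_k+o(\|g_k\|)$. If $N(g_k)\ge0$ at a late time, (7) makes $N$ strictly increasing from then on. This contradicts $g_k\to0$. Thus eventually $N(g_k)<0$.

Let $\hat g_0$ be any accumulation point of $g_k/\|g_k\|$. A diagonal subsequence gives limits $\hat g_j$ of $g_{k+j}/\|g_k\|$, with $\hat g_{j+1}=(I-\hat\epsilon_jA)\hat g_j$ for steps $\hat\epsilon_j$ in a finite set. These limits satisfy

$$E(\hat g_j)\ge-K,\qquad E(\hat g_{j+1})-E(\hat g_j)\le2\hat\epsilon_j(1-\kappa\|\hat g_j\|^2).$$

Summation gives $\|\hat g_j\|^2=O(j)$. A component of $\hat g_0$ in a negative eigenspace would grow exponentially, so there is none.

**Step 2: a persistence principle.** Let $\lambda$ be active, and partition the other active eigenvalues into sets $I$ and $I'$. Suppose there is $c>0$ such that, at every late time:

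- $\lambda$ beats every element of $I$ at $s_k$;
- either $\lambda$ beats every element of $I'$ at $s_k$, or $p_k(\{\lambda\}\cup I)\ge c$.

*Then $\liminf p_k(\lambda)>0$ and $I$ is empty.*

To prove this, put $a_k=p_k(I)/p_k(\lambda)$ and $b_k=p_k(I')/p_k(\lambda)$. By (5), there are $q<1$ and $C\ge1$ with

$$a_{k+1}\le qa_k+o(1),\qquad b_{k+1}\le qb_k+C(1+a_k)+o(1).$$

The errors are uniform while $p_k(\lambda)$ exceeds any fixed positive number.

Choose $L$ with $p_k(\lambda)\ge1/L$ infinitely often. The region

$$a\le L,\qquad b\le\frac{C(1+L)+1}{1-q}$$

is then visited at arbitrarily late times. Within it $p_k(\lambda)$ is bounded below, so the region is eventually invariant. Hence $\liminf p_k(\lambda)>0$ and $a_k\to0$. Since $I$ consists of active eigenvalues, it is empty.

**Step 3: the switching threshold.** Let $\sigma$ and $\tau$ be the smallest and largest active eigenvalues. If $\sigma=\tau$, then $R_k\to\tau$. Two recurrent values $s<s'$ would give $\rho\gamma s'\le\tau\le\gamma s\le\rho\gamma s'$, which is (R1). Hence $0\le\sigma<\tau$.

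Divide all eigenvalues and grid values by $\tau$. This preserves (5) and (6), and makes $\tau=1$. Applying (6) to the largest recurrent value shows that every recurrent $s$ satisfies

$$s\le1/(\rho\gamma)\le2/3.$$

Put $\bar s=(1+\sigma)/2$. This is not a grid value, because (R2) fails. At $s<\bar s$, the eigenvalue $1$ beats all other active eigenvalues. At $s>\bar s$, the eigenvalue $\sigma$ does. Step 2 with $I'=\emptyset$ shows that recurrent values lie on both sides of $\bar s$.

Let $s_-<\bar s<s_+=s_-/\rho$ be the adjacent grid values, and set

$$R^*=\gamma s_-=\rho\gamma s_+.$$

Then $3/4<R^*\le1$, and $R^*=1$ would be (R1). By (6),

$$s_k<\bar s\ \Rightarrow\ R_k\le R^*+o(1),\qquad s_k>\bar s\ \Rightarrow\ R_k\ge R^*-o(1).\tag{8}$$

**Step 4: no active eigenvalue lies in $(1/3,1)$.** Apply Step 2 with $\lambda=1$, taking $I$ to be the active eigenvalues in $(1/3,1)$. The eigenvalue $1$ beats these at every $s\le2/3$. If $s_k<\bar s$, it beats all the others too. If $s_k>\bar s$, then $R_k>3/4$, which forces $p_k(\{1\}\cup I)\ge1/2$. Thus $I$ is empty and $\liminf p_k(1)>0$.

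**Step 5: every recurrent value exceeds $1/3$.** This is clear if $s_{\min}>1/3$, so assume otherwise. Suppose $R_k\ge2/3$, and write $s=s_k$. Then $s>1/3$ by (6), since $\gamma<2$.

For $\psi(\lambda)=(\lambda-\frac23)(\lambda-s)^2$,

$$\psi(\lambda)-(1-\lambda)\psi(0)-\lambda\psi(1)=\lambda(\lambda-1)\big(\lambda-2s+\tfrac13\big).$$

This is nonnegative on $[0,1/3]\cup\{1\}$. Consequently

$$3\sum_\lambda\psi(\lambda)p_k(\lambda)\ge R_k(1-s)^2-2(1-R_k)s^2-o(1).$$

The right side increases with $R_k$, and there are two cases.

- If $s<1/2$, it is at least $\frac23(1-2s)-o(1)$.
- If $s\ge1/2$, then $s\ne s_{\min}$ and $R_k\ge\frac32s-o(1)$. It is then at least $\frac s2(9s^2-10s+3)-o(1)$.

Both leading terms are positive, so (5) gives $R_{k+1}>2/3$. Since $R_k>3/4$ infinitely often, eventually $R_k>2/3$ and $s_k>1/3$ at every iteration.

**Step 6: only $\sigma$ and $1$ are active.** Apply Step 2 with $\lambda=\sigma$, $I'=\{1\}$, and $I$ the active eigenvalues in $(\sigma,1/3]$. By Step 5, $\sigma$ beats every element of $I$. If $s_k>\bar s$, it also beats $1$. Otherwise (8) gives

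$$p_k(\{\sigma\}\cup I)\ge1-R^*-o(1).$$

Thus $I$ is empty, and both $p_k(\sigma)$ and $p_k(1)$ are eventually bounded away from zero.

**Step 7: only $s_-$ and $s_+$ recur.** Equation (5) now reads $R_{k+1}=T_{s_k}(R_k)+o(1)$, where

$$T_s(R)=R+\frac{2(\bar s-s)\,v}{v+(R-s)^2},\qquad v=(1-R)(R-\sigma).$$

The map $T_s$ is increasing on $[\sigma,1]$, because it multiplies the odds $(R-\sigma)/(1-R)$ by a positive constant. If $R\ge\max\{3/4,3s/2\}$, then

$$v\le R(1-R)\le R^2/3\le3(R-s)^2,$$

and hence

$$|T_s(R)-R|\le\tfrac32|\bar s-s|.\tag{9}$$

By Step 6, the value of $v$ at $R_k$ is bounded away from zero. Together with (6), this gives three transition rules.

- If $s_k=s>\bar s$, then (9) at $R=\rho\gamma s$ yields $R_{k+1}\ge\rho\gamma\bar s-o(1)$. Thus $s_{k+1}\ge s_-$.
- If $s_k=s_-$, then $R_k$ increases by at least a fixed positive amount, so $s_{k+1}\ge s_-$. Also, (9) at $R=R^*$ yields $R_{k+1}\le\gamma\bar s+o(1)$, so $s_{k+1}\le s_+$.
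- If $s_k=s_+$, then $R_k$ decreases by at least a fixed positive amount, so $s_{k+1}\le s_+$.

Some value above $\bar s$ recurs, so eventually $s_k\ge s_-$. Some value below $\bar s$ recurs, and it must then be $s_-$. After a late occurrence of $s_-$, only $s_-$ and $s_+$ occur.

**Step 8: counting words.** Define the eventually bounded sequence

$$\eta_k=\log\frac{p_k(1)}{p_k(\sigma)}-\log\frac{R^*-\sigma}{1-R^*},$$

and the positive numbers

$$\alpha=2\log\left|\frac{1-s_-}{\sigma-s_-}\right|,\qquad\beta=2\log\left|\frac{\sigma-s_+}{1-s_+}\right|.$$

The ratio $\alpha/\beta$ is irrational, because (R2) fails.

Take a word in $\mathcal W_B$ and pass to a limit along its occurrences. By (5) and (8), this gives numbers $\hat\eta_0,\dots,\hat\eta_B$, bounded independently of $B$, such that:

- at a letter $s_-$, $\hat\eta_j\le0$ and $\hat\eta_{j+1}=\hat\eta_j+\alpha$;
- at a letter $s_+$, $\hat\eta_j\ge0$ and $\hat\eta_{j+1}=\hat\eta_j-\beta$.

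Boundedness shows that $s_-$ occurs $B\beta/(\alpha+\beta)+O(1)$ times. Irrationality shows that at most one $\hat\eta_j$ is zero.

The word is therefore determined by at most one binary choice and the position of $\hat\eta_0$ relative to the numbers $n'\beta-n\alpha$ with $n,n'\ge0$ and $n+n'<B$. There are at most $B^2$ such numbers. Hence $|\mathcal W_B|\le2(2B^2+1)\le6B^2$. ∎

### D. Proof of Proposition 2

For a word $w$, let $G_w$ be the corresponding composition of the maps $G_\epsilon$. Let $\mathcal W$ be a finite set of words. Let $O$ be a closed ball, with rational center and radius, on which the maps $G_w$, $w\in\mathcal W$, are defined. Put

$$N(O,\mathcal W)=\{z\in O:\ \exists\,w_1,w_2,\ldots\in\mathcal W\ \text{ with }G_{w_n}\circ\cdots\circ G_{w_1}(z)\in O\text{ for all }n\}.$$

These sets are compact, and there are countably many of them. It suffices to show that each run converging to a nonresonant strict saddle $z^*$ enters one that is null.

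Take $i$ and $f$ from Proposition 1. For each eigenvalue of $A$, set

$$\chi_\lambda=f\log|1-\epsilon_i\lambda|+(1-f)\log|1-\epsilon_{i+1}\lambda|.$$

The matrices $DG_w(z^*)$, $w\in\mathcal W_B$, are diagonal in a common basis, with entries of modulus $\exp(B\chi_\lambda+O(1))$. Use the Euclidean norm of that basis.

Let $E^+$ be the span of the directions with $\chi_\lambda>0$, and let $E^-$ be the span of the others. The space $E^+$ is nontrivial, because $\chi_\lambda>0$ for $\lambda<0$. Since $|\mathcal W_B|\le6B^2$, for large $B$ there are numbers $a,b$ with

$$a>\max\{b,|\mathcal W_B|\},$$

such that each $DG_w(z^*)$ expands $E^+$ by at least $a+1$ and has norm at most $b-1$ on $E^-$.

Choose a small rational ball $O$ with $z^*$ in its interior. Continuity of $DG_w$ gives the following cone property. If two points of $O$ have difference $v$ with $\|v^-\|\le\|v^+\|$, then their images under $G_w$ have difference $\tilde v$ with

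$$\|\tilde v^+\|\ge a\|v^+\|,\qquad\|\tilde v^-\|\le b\|v^+\|\le\|\tilde v^+\|.$$

Fix a nonzero vector in $E^+$ and any line parallel to it. Two points on this line that remain in $O$ under the same $n$ words are at distance at most $a^{-n}\operatorname{diam}O$. The intersection of the line with $N(O,\mathcal W_B)$ thus has length at most

$$(|\mathcal W_B|/a)^n\operatorname{diam}O\longrightarrow0.$$

By Fubini's theorem, $N(O,\mathcal W_B)$ is null. It contains $z_k$ for all large $k$, because the run eventually stays in $O$ and all its later blocks of length $B$ belong to $\mathcal W_B$. ∎

### E. Proof of Lemma 3

The forward pass is analytic in $\epsilon$, the nominal point and the gains. By the chain rule, $\epsilon\mapsto\det DG_\epsilon(z)$ is analytic on $\mathbb R$ for each $z\in S$. It equals $1$ at zero, so it has finitely many zeros in $[0,1]$.

Let $Z_\epsilon=\{z\in S:\det DG_\epsilon(z)=0\}$. Suppose that $Z_\epsilon$ had measure at least $1/n$ for infinitely many $\epsilon\in[0,1]$. Since $S$ has finite measure, some point would lie in infinitely many of these sets, a contradiction. Thus $Z_\epsilon$ is null for all but countably many $\epsilon$.

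For such $\epsilon$, cover $S\setminus Z_\epsilon$ by countably many open sets on which $G_\epsilon$ is a $C^1$ diffeomorphism. On each of them, preimages of null sets are null. ∎

### F. Proof of Theorem 1

Let $\mathcal E$ contain every $\epsilon_0$ for which some $\epsilon_0\rho^i$ is exceptional in Lemma 3. If $S$ has at most countably many strict saddles, also include every $\epsilon_0$ at which one of them is resonant. This set is countable. Fix $\epsilon_0\notin\mathcal E$.

For part 1, take the null set of Proposition 2. Its successive preimages in $S$ under any finite word are null by Lemma 3. There are countably many finite words, and the union of these preimages contains every initialization whose run converges to a nonresonant strict saddle.

For part 2, suppose a strict saddle $z^*$ is an accumulation point. If there were another accumulation point, connectedness would give uncountably many stationary points in every neighborhood of $z^*$. Those close to $z^*$ would be strict saddles, contrary to the hypothesis. Hence $z_k\to z^*$. This point is nonresonant by the choice of $\mathcal E$, so part 1 excludes the situation for almost every $z_0$. Convergence for analytic costs follows from Lemma 2.

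For part 3, the stationary points in $S$ are isolated and hence finite in number. By Lemma 2 and part 2, almost every run converges to a point $z^*$ with $\nabla^2\mathcal J(z^*)\succ0$. Near it, the quantities $\mathcal J(z)-\mathcal J(z^*)$, $\|\nabla\mathcal J(z)\|^2$ and $\|z-z^*\|^2$ are comparable. The geometric rate follows from (4). ∎

### G. Proof of Theorem 2

**The problem.** Put $\gamma=2(1-\kappa)$ and $\mu=0.01$. The constants $c\in\mathbb R$ and $b\in\mathbb R^2$ will be chosen below. Set $\beta=-\big(b+(\frac12,-\frac12)\big)/\gamma$. For $\boldsymbol\theta=(r,w,y)$, define

$$j(\boldsymbol\theta)=\tfrac12(\gamma+w-y)r^2+cr^4-\tfrac12\mu y^2,\qquad\Phi(\boldsymbol\theta)=\big(r,\ w-\tfrac12\beta_1r^2,\ y-\tfrac12\beta_2r^2\big).$$

Take $T=1$, a scalar control $u$, a state $(\mathbf x',x'')\in\mathbb R^3\times\mathbb R$, and

$$\mathbf F_1=\big(\Phi,\ j-\tfrac12\|\Phi\|^2\big),\qquad\mathcal L_1=\tfrac12u^2,\qquad\phi=\tfrac12\|\mathbf x'\|^2+x''+\omega(\boldsymbol\theta).$$

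Here $\omega$ is smooth and convex, vanishes on the unit ball, and grows faster than every polynomial. Then $\mathcal J=\frac12u^2+j+\omega$ is coercive. The unregularized backward pass with linearized dynamics gives

$$Q_1^{uu}=1,\qquad\mathbf M_1=0,\qquad V_1^{\theta\theta}=D\Phi^\top D\Phi+\nabla^2\omega\succ0.$$

Thus (A1) and (A2) hold at every level.

**The rescaled iteration.** First use the constants $(1,\rho,\kappa)$. Write $w=Wr^2$ and $y=Yr^2$. Let $(W,Y)$ be bounded, $r\ne0$ small, and $|u|<|r|^3$. Put

$$\lambda=\gamma+w-y,\qquad n=\big(\tfrac12,-\tfrac12-\mu Y\big),\qquad v=\lambda r+(4c+\beta^\top n)r^3.$$

Inverting $D\Phi$ gives

$$\mathbf m=-(v,\ nr^2+\beta rv),\qquad\Delta=u^2+v^2+\|n\|^2r^4.$$

For $\epsilon\in\{1,\rho\}$, the update is $u^+=(1-\epsilon)u$, $r^+=(1-\epsilon\gamma)r+O(r^3)$, and

$$W^+=a_\epsilon(W+\epsilon b_1)+O(r^2),\qquad Y^+=a_\epsilon\big((1+\epsilon\mu)Y+\epsilon b_2\big)+O(r^2),\tag{10}$$

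where $a_\epsilon=(\epsilon\gamma-1)^{-2}\in(1,1.042)$. Thus $r$ contracts without vanishing, and $|u|<|r|^3$ is preserved.

The leading term of the left side of (2) is $\frac12\epsilon\lambda^2r^2(\epsilon\lambda-\gamma)$. Hence $\epsilon=\rho$ always passes. At $\epsilon=1$, the left side divided by $r^4$ is

$$\tfrac12\gamma^2(W-Y)+\big(4\gamma+(\gamma-1)^4-1\big)c+q(Y,b)+O(r^2),$$

where

$$q=\gamma\beta^\top n+\tfrac12(\gamma-1)^2(b_1-b_2-\mu Y)+\kappa\|n\|^2-\tfrac\mu2\big[((1+\mu)Y+b_2)^2-Y^2\big].$$

Since $\partial_Yq(0,0)=-\mu\big(\frac12+\frac12(\gamma-1)^2-\kappa\big)<0$, this test quantity has the form

$$\tfrac12\gamma^2(W-\ell Y)+\tilde c+O(Y^2+|Y|\,\|b\|)+O(r^2).\tag{11}$$

Here $\ell>1$ is independent of $b$ and $c$. For each $b$, the choice of $c$ gives $\tilde c$ any desired value.

**A stable relay model.** On a plane with coordinates $(\hat W,\hat Y)$, put $\xi_1=\hat W-\hat Y$ and $\xi_2=\xi_1+\hat W/15$. With $e=\epsilon\mu\in[0.0099,0.01]$, consider the two affine maps

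$$\xi_1^+=a_\epsilon\big((1+16e)\xi_1-15e\,\xi_2\big)\pm0.6,\qquad\xi_2^+=a_\epsilon\big((1-15e)\xi_2+16e\,\xi_1\big).\tag{12}$$

The sign is $+$ for $\epsilon=1$ and $-$ for $\epsilon=\rho$. In the coordinates $(\hat W,\hat Y)$, their linear parts are $a_\epsilon\operatorname{diag}(1,1+\epsilon\mu)$, as in (10).

Let $\Omega=\{|\xi_1|\le1,\ |\xi_2|\le1.6\}$. Suppose $\epsilon=1$ is used only when $\xi_1\le0.05$, and $\epsilon=\rho$ only when $\xi_1\ge-0.05$. On $\Omega$,

$$a_\epsilon(1+16e)<1.21,\qquad15a_\epsilon e|\xi_2|<0.251,\qquad|\xi_2^+|\le a_\epsilon(1.6-8e)<1.59.$$

The first two bounds give $|\xi_1^+|<0.92$. So $\Omega$ is mapped into its interior with a positive margin.

**Matching the model.** In the coordinates $(W,\ell Y)$, the affine parts of (10) have fixed points

$$-\left(\frac{b_1}{\gamma(2-\epsilon\gamma)},\ \frac{\ell b_2}{\mu+\gamma(2-\epsilon\gamma)}\right),\qquad\epsilon\in\{1,\rho\}.$$

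Their difference is an invertible linear function of $b$. Each map in (12) also has a unique fixed point, since its eigenvalues exceed $1$. Choose $\hat b$ so that the two differences agree when $b=\hat b$.

There is then a fixed vector $\zeta$ such that, for $b=t\hat b$ with $t>0$, the substitution

$$(W,\ell Y)=t\big((\hat W,\hat Y)+\zeta\big)$$

turns the affine parts of (10) into (12). Choose $c$ to cancel the contribution of $\zeta$ to the linear term of (11). On $\Omega$, the test quantity becomes

$$\tfrac12\gamma^2t\,\big(\xi_1+O(t)\big)+O(r^2).$$

Fix $t$ small, and then $r_0$ small. The line search obeys the switching rule above, and the errors in (10) are smaller than the margin. Therefore the nonempty open set

$$0<|r|<r_0,\qquad|u|<|r|^3,\qquad\xi\in\operatorname{int}\Omega$$

is forward invariant. Every run in it converges to the origin, which is a strict saddle.

**Nearby line search constants.** Keep the problem fixed, and use constants $(\epsilon_0,\rho',\kappa')$ near $(1,\rho,\kappa)$. Put

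$$w^*=2(1-\kappa')/\epsilon_0-\gamma,$$

and redefine $W$ by $w=w^*+Wr^2$. The term of order $r^2$ in the first acceptance test again vanishes.

The rescaled updates and tests are continuous in $(r,u/r^3,W,Y)$ and in the line search constants, including at $r=0$. All the strict margins therefore persist. The corresponding open set is attracted to $u=0$, $\boldsymbol\theta=(0,w^*,0)$. This point is stationary and has $\partial_y^2\mathcal J=-\mu<0$, so it is a strict saddle. ∎
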